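# Bound constrained formulations of mortar contact problems with polylogarithmic condition number

Claude

*Autonomous unpublished manuscript*

*MSC:* 65N30, 65N55, 90C20

*Keywords:* Coercive variational inequalities; Mortar finite elements; FETI–DP algorithms; Extended formulations; Lower bounds

### Abstract

We ask how well conditioned a contact problem can be made if its only constraints are to be bounds. We consider a coercive scalar two-body problem in dimension $d=2,3$, with biorthogonal mortar conditions on uniform non-matching grids of comparable size $h$. We admit exact quadratic programming formulations with any number of variables, in which one fixed linear map recovers the solution and its transpose carries the load. If the recovered unknown is the Lagrange multiplier, the best possible condition number is of order $1/h$. In particular, the published bound $C(H/h)^2$ for the FETI–DP operator of this problem fails when there are many subdomains. If the recovered unknown is the gap, we construct a formulation with condition number $O(\log^d(1/h))$, and we prove that none achieves less than $c\log(1/h)/\log\log(1/h)$.

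## 1. Introduction

Applied to a coercive contact problem, the FETI–DP method [1] produces a strictly convex quadratic program whose only constraints are bounds. Projection onto the feasible set is then trivial, and algorithms such as MPRGP [2] converge at a rate controlled by the condition number of the Hessian. For linear problems, preconditioning makes this number polylogarithmic in the ratio of the subdomain size $H$ to the mesh size $h$ [3]. For contact problems, the same change of variables destroys the bounds. The known remedies are to precondition only within the current face [4,5], to approximate a more difficult projection [6], or to add the equality constraints of a natural coarse grid. The last approach gives condition numbers of order $H/h$ [7]; see [8] for a hybrid variant.

Dostál, Horák and Stefanica [9] combined FETI–DP with the biorthogonal mortars of [10]. They observed that two descriptions of the same non-penetration conditions, with and without normalized rows, behave very differently. For the normalized one they stated the estimate $\kappa(F)\le C(H/h)^2$ for the dual operator $F$. This suggests looking for the best of *all* descriptions of the discrete problem by bound constraints.

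In this paper, we do so for the model problem of [9] on uniform grids and for its three-dimensional analogue. A *formulation* is a strictly convex bound constrained quadratic program, of any size, that reproduces the discrete solution exactly for every load. The solution is recovered by a fixed linear map, and the load enters through the transpose of that map (Definition 1). Let $\kappa_{\rm mult}$ and $\kappa_{\rm gap}$ be the infima of the condition numbers of formulations for the contact multiplier and for the gap. We prove that

$$
\frac ch\le\kappa_{\rm mult}\le\frac Ch,\qquad c\,\frac{\log(1/h)}{\log\log(1/h)}\le\kappa_{\rm gap}\le C\log^d(1/h).
$$

The two underlying Hessians are inverses of each other, so they have the same condition number, of order $1/h$. Auxiliary variables are useless for one of them and give an exponential improvement for the other.

The main result is the last inequality. The construction has $O(h^{-1}\log(1/h))$ variables for $d=2$ and $O(h^{-3}\log(1/h))$ for $d=3$. It is independent of the load and of the contact set, and MPRGP applies to it unchanged. To our knowledge, no exact bound constrained formulation with polylogarithmic condition number was known. The lower bounds show that no formulation in our sense has a bounded condition number, even for fixed $H/h$. We do not determine the exact power of the logarithm.

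The first inequality applies to $F$ and contradicts [9, Theorem 1] when $H^2/h\to0$; we locate the faulty step in Section 6. Growth with the number of subdomains was found by Lee [11] for a related method for the auxiliary linear problems. Our bound shows that no formulation for the multiplier can avoid it.

Several ingredients have precedents. Our formulations are analogous to extended formulations of linear programs [12], and redundant multilevel variables go back to [13]. Decomposing a non-negative function by local minima is Tai's idea [14] and is closely related to monotone multigrid [15]. For obstacle problems, the resulting estimates are polylogarithmic in two dimensions and polynomial in $1/h$ in three [14,16]. We average over translations as in [17]. In three dimensions we take minima over sparse random sets instead of patches, guided by the half-derivative smoothing of the X-ray transform [18]. Penalizing complementarity by a product is classical [19], and our proof of convexity is a small gain argument related to the quadratic certificates for neural networks in [20]. Nearly linear time algorithms of a different kind exist for graph Laplacians with bound constraints [21]. Our subject is the conditioning of a single quadratic program.

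Sections 2 and 3 describe the model problem and its discretization. The new formulation is defined in Section 4, and its spectrum is estimated in Section 5. Section 6 contains the lower bounds, and Section 7 the consequences for iterative solvers.

## 2. Model problem

Let $d\in\{2,3\}$, $\Omega^1=(0,1)^d$ and $\Omega^2=(1,2)\times(0,1)^{d-1}$. The common face $\Gamma_c$ is identified with $[0,1]^{d-1}$. Let $V$ consist of the pairs $v=(v^1,v^2)\in H^1(\Omega^1)\times H^1(\Omega^2)$ that vanish on the faces $x_1=0$ and $x_1=2$. Put

$$
a(v,v)=\sum_{i=1}^2\int_{\Omega^i}|\nabla v^i|^2,\qquad [v]=v^2-v^1\ \text{ on }\Gamma_c .
$$

Given a load functional $\ell$, the problem is

$$
\min\ \tfrac12a(v,v)-\ell(v)\quad\text{subject to } v\in V,\ [v]\ge0. \tag{1}
$$

For $d=2$, this is the two-membrane problem of [9].

## 3. A mortar finite element discretization

Let $V_h\subset V$ consist of $Q_1$ functions on a uniform grid in each body. All mesh sizes are comparable to the mesh size $h$ on the nonmortar side of $\Gamma_c$, which we place in $\Omega^1$. Throughout, $c$ and $C$ denote positive constants depending only on the constants in this comparability, and $\approx$ means equivalence up to such constants. We write $|\cdot|$ for the Euclidean norm and $\|u\|_M^2=u^TMu$.

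For $d=2$, the interval $\Gamma_c$ is divided into nonmortar sides of length $H$, with $H/h\ge3$. Each node $x_i$ interior to a side carries a biorthogonal test function $\psi_i$, modified next to the ends of the side so that constants are reproduced [10]. Put $\mu_i(g)=\int g\psi_i/\int\psi_i$. As in [9], we add the evaluations at the two endpoints of $\Gamma_c$. Numbered from left to right, this gives functionals $\mu_0,\dots,\mu_{N-1}$, where $N\ge4$ and $N\approx1/h$. They have two properties.

* (M1) Each $\mu_i$ is a signed measure of mass one and total variation at most $C$, supported within distance $Ch$ of $i/N$.
* (M2) If $g$ is a nonmortar trace, then $\mu_i(g)=g(x_i)$, unless $x_i$ is adjacent to an end $y$ of its side. In that case $\mu_i(g)=(2g(x_i)+g(y))/3$.

For $d=3$ we use the products $\mu_i\otimes\mu_j$. In both cases the functionals are indexed by $X=\{0,\dots,N-1\}^{d-1}$. The *gap* of $v\in V_h$ is $Bv=(\mu_x([v]))_{x\in X}$, and the discrete problem is

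$$
\min\ \tfrac12a(v,v)-\ell(v)\quad\text{subject to } v\in V_h,\ Bv\ge0. \tag{2}
$$

For $d=2$ this is problem (6) of [9].

For a symmetric positive definite matrix $M$ on $\mathbb R^X$, let $\mathrm{QP}(M)$ denote the family of problems

$$
u(f)=\operatorname*{arg\,min}_{u\ge0}\ \tfrac12u^TMu-f^Tu,\qquad f\in\mathbb R^X .
$$

The map $B$ is onto, as shown below, so we can define $S$ by

$$
\|u\|_S^2=N^{d-2}\min\{a(v,v):v\in V_h,\ Bv=u\}. \tag{3}
$$

Minimizing first over all $v$ with a given gap reduces (2) to the *gap problem* $\mathrm{QP}(S)$. The multiplier $\lambda=Su-f$ solves the *multiplier problem* $\mathrm{QP}(S^{-1})$ with right-hand side $-S^{-1}f$.

We compare $S$ with a discrete $H^{1/2}$ norm. Regard $X$ as a subgraph of the torus $\mathbb T=(\mathbb Z/2N\mathbb Z)^{d-1}$. On either graph, let $-\Delta\ge0$ be the graph Laplacian and put

$$
\Lambda=(-\Delta+N^{-2})^{1/2},\qquad \|u\|^2=u^T\Lambda u .
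$$

We use the unitary Fourier transform on $\mathbb T$, with frequencies $\xi\in(-\pi,\pi]^{d-1}$. The symbol $\sigma$ of $\Lambda$ satisfies $\sigma(\xi)\approx|\xi|+1/N$ and $\sigma\le3$.

Let $E:\mathbb R^X\to\mathbb R^{\mathbb T}$ be the even extension under the reflections $i\mapsto2N-1-i$. It intertwines the two Laplacians. Restriction to $X$ increases neither $|g|$ nor $|\Lambda g|$. Hence, using interpolation for the second statement,

$$
\|Eu\|^2=2^{d-1}\|u\|^2,\qquad \|\,g|_X\|\le\|g\| . \tag{4}
$$

**Lemma 1.** *The map $B$ is onto, and $\|u\|_S\approx\|u\|$ for $u\in\mathbb R^X$.*

**Proof.** Let $g$ be a finite element trace from either body, and let $\mu g=(\mu_x(g))_{x}$. By (M1) and inverse inequalities on patches of diameter $Ch$,

$$
|\mu g|^2\le CN^{d-1}\|g\|_{L^2}^2,\qquad |\Lambda\mu g|^2\le CN^{d-3}\|g\|_{H^1}^2 .
$$

The second bound uses that differences of neighbouring functionals vanish on constants. The $L^2$ projection onto the trace space is stable in $L^2$ and $H^1$, so interpolation gives $\|\mu g\|^2\le CN^{d-2}\|g\|^2_{H^{1/2}}$. By the trace and Friedrichs inequalities, $\|Bv\|^2\le CN^{d-2}a(v,v)$.

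Conversely, let $d=2$ and $u\in\mathbb R^X$. Define a nonmortar trace $g$ by setting $g(0)=u(0)$ and $g(1)=u(N-1)$. At every other end of a side, let $g$ take the value of $u$ belonging to the adjacent node on the left. By (M2), the equation $\mu g=u$ determines the remaining values. The map $u\mapsto g$ is local, has bounded coefficients and preserves constants. For $d=3$ we take its tensor square. In both cases

$$
N^{d-1}\|g\|_{L^2}^2\le C|u|^2,\qquad N^{d-3}\|g\|_{H^1}^2\le C|\Lambda u|^2,
$$

and hence $N^{d-2}\|g\|^2_{H^{1/2}}\le C\|u\|^2$. The finite element extension theorem [22, Chapter 4] gives $v=(v^1,0)\in V_h$ with $[v]=g$ and $a(v,v)\le C\|g\|_{H^{1/2}}^2$. $\square$

Theorems 1–3 below use no other property of $S$. They therefore hold for every symmetric matrix spectrally equivalent to $\Lambda$, with constants depending on the equivalence.

## 4. A bound constrained formulation with redundant gap variables

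**Definition 1.** A *formulation* of $\mathrm{QP}(M)$ consists of a symmetric positive definite matrix $A$ of any order $m$, a set $Z=\{z\in\mathbb R^m:z_j\ge0\text{ for }j\in I\}$ with $I\subset\{1,\dots,m\}$, and a linear map $R:\mathbb R^m\to\mathbb R^X$, such that

$$
z(f)=\operatorname*{arg\,min}_{z\in Z}\ \tfrac12z^TAz-f^TRz \tag{5}
$$

satisfies $Rz(f)=u(f)$ for every $f$. Its condition number is $\kappa(A)$.

The definition allows any scaling of the constraints, any preconditioning of unconstrained variables, and any number of auxiliary variables. It does not allow equality constraints.

We now construct a formulation of $\mathrm{QP}(S)$. Put

$$
J=\lceil\log_2N\rceil,\qquad \varepsilon=\frac1{2J},\qquad \theta=\frac12-\varepsilon .
$$

Since $J\ge2$,

$$
\tfrac14\,2^{-k}\le\theta^k\le2^{-k},\qquad 0\le k\le J. \tag{6}
$$

A *chain* is a sequence $t=(t_0,\dots,t_{J-1})$ of vectors in $\mathbb Z^{d-1}$ with $|t_k|_\infty\le2^k$. It defines the following operators on $\mathbb R^{\mathbb T}$:

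$$
(T_kg)(x)=g(x+t_k),\quad P_k=\frac{\mathrm{Id}+T_k}2,\quad D_k=\frac{\mathrm{Id}-T_k}2,\quad \Pi_k=P_{k-1}\cdots P_0,
$$

with $\Pi_0=\mathrm{Id}$. Fix a finite family $\mathcal T$ of chains, to be chosen in Lemma 4. We write $\operatorname{avg}$ for the mean over $t\in\mathcal T$ and usually suppress the index $t$.

The variables are $z=(p,q,w)$. For each chain they consist of functions $p_k,q_k\in\mathbb R^{\mathbb T}$ at the levels $0\le k<J$ and a function $w\in\mathbb R^{\mathbb T}$ at level $J$. All of them are constrained to be non-negative. For any array $y$ indexed by chains and levels, put

$$
|y|_\theta^2=\operatorname{avg}\sum_k\theta^k|y_k|^2,
$$

with inner product $\langle\cdot,\cdot\rangle_\theta$. Let $|z|_\theta^2=|p|_\theta^2+|q|_\theta^2+|w|_\theta^2$. The recovery map is

$$
Rz=\operatorname{avg}\Big(\sum_{k<J}\Pi_k^T\,\frac{p_k+T_k^Tq_k}2+\Pi_J^Tw\Big)\Big|_X . \tag{7}
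$$

Its matrix has non-negative entries.

The form $\|Rz\|_S^2$ has a large kernel. We remove it by adding terms that do not change the solution. Given $u\in\mathbb R^X$ and an array $s=(s_k)_{k<J}$, define for each chain

$$
g_0=Eu,\qquad g_{k+1}=P_kg_k-s_k,\qquad \Phi(u,s)=(D_0g_0,\dots,D_{J-1}g_{J-1},\,g_J). \tag{8}
$$

The map $\Phi$ is linear. With $z$ we associate

$$
u=Rz,\qquad s=\frac{p+q}2,\qquad y=\Big(\frac{p-q}2,\,w\Big), \tag{9}
$$

and for a parameter $\alpha>0$ we define the quadratic form

$$
Q(z)=\|u\|_S^2+|y-\Phi(u,s)|_\theta^2+\alpha\langle p,q\rangle_\theta . \tag{10}
$$

A positive diagonal scaling turns $|\cdot|_\theta$ into the Euclidean norm and preserves the bounds. We let $A$ be the matrix of $Q$ in the scaled variables.

**Lemma 2.** *If $z\ge0$, then $Rz\ge0$ and $Q(z)\ge\|Rz\|_S^2$. For every $u\ge0$ there is $z\ge0$ with $Rz=u$ and $Q(z)=\|u\|_S^2$.*

**Proof.** The first statement is clear from (7) and (10). For the second, let $g_0=Eu\ge0$ and define, pointwise,

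$$
g_{k+1}=\min(g_k,T_kg_k),\qquad p_k=g_k-g_{k+1},\qquad q_k=T_kg_k-g_{k+1},\qquad w=g_J .
$$

Then $z\ge0$ and $p_kq_k=0$ pointwise. Moreover, $(p_k+T_k^Tq_k)/2=g_k-P_k^Tg_{k+1}$. The sum in (7) therefore telescopes to $g_0$, and $Rz=u$. Finally, $s_k=P_kg_k-g_{k+1}$ and $(p_k-q_k)/2=D_kg_k$. Thus the $g_k$ satisfy (8), and $y=\Phi(u,s)$. $\square$

By Lemma 2, $R$ maps every minimizer of $\frac12Q(z)-f^TRz$ over $z\ge0$ to $u(f)$. We therefore have a formulation as soon as $A$ is positive definite. This needs proof, because the last term of (10) is indefinite.

## 5. Bounds on the spectrum of $A$

Two lemmas are needed. In the first, it is essential that the coefficient of $|s|_\theta$ is less than one.

**Lemma 3.** *There is a constant $C_1\ge1$ such that, for every family of chains,*

$$
|\Phi(u,s)|_\theta\le(1-\varepsilon)|s|_\theta+C_1\|u\|_S\quad\text{for all }u,s. \tag{11}
$$

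**Lemma 4.** *There is a family $\mathcal T$ such that*

$$
\|Rz\|_S^2\le CJ^{d-2}|z|_\theta^2\quad\text{for all }z. \tag{12}
$$

*For $d=2$, the single chain $t_k=2^k$ suffices. For $d=3$, draw $2^{J+1}$ chains with all $t_k$ independent and uniform in $\{1,\dots,2^k\}^2$. Then (12) holds with probability at least $1/2$.*

We first derive the main result and then prove the lemmas.

**Theorem 1.** *Let $\mathcal T$ be a family from Lemma 4 satisfying (12), and let $\alpha=\varepsilon/(4C_1^2)$. Then (7) and (10) define a formulation of $\mathrm{QP}(S)$ with*

$$
cJ^{-2}\le\lambda_{\min}(A)\le\lambda_{\max}(A)\le CJ^{d-2},\qquad \kappa(A)\le C\log^d(1/h). \tag{13}
$$

*It has $m=O(N\log N)$ variables for $d=2$ and $m=O(N^3\log N)$ for $d=3$. A product with $A$ costs one product with $S$ and $O(m)$ further operations.*

**Proof.** Let $z$ be arbitrary, not necessarily non-negative. With the notation (9), put

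$$
e^2=\|u\|_S^2+|y-\Phi(u,s)|_\theta^2 .
$$

By (11), $|y|_\theta\le(1-\varepsilon)|s|_\theta+\sqrt2\,C_1e$. Convexity of the square gives

$$
|y|_\theta^2\le(1-\varepsilon)|s|_\theta^2+\frac{2C_1^2}{\varepsilon}e^2=(1-\varepsilon)|s|_\theta^2+\frac{e^2}{2\alpha}. \tag{14}
$$

Since $\langle p,q\rangle_\theta=|s|_\theta^2-|(p-q)/2|_\theta^2\ge|s|_\theta^2-|y|_\theta^2$, it follows that

$$
Q(z)=e^2+\alpha\langle p,q\rangle_\theta\ge\tfrac12e^2+\alpha\varepsilon|s|_\theta^2 .
$$

Again by (14), $|z|_\theta^2\le2|s|_\theta^2+2|y|_\theta^2\le4|s|_\theta^2+e^2/\alpha$. The last two estimates yield

$$
Q(z)\ge\tfrac14\|u\|_S^2+\tfrac14\alpha\varepsilon|z|_\theta^2,\qquad \tfrac14\alpha\varepsilon=\frac1{64C_1^2J^2}. \tag{15}
$$

So $A$ is positive definite, and by Lemma 2 we have a formulation.

For the upper bound, note that $|s|_\theta,|y|_\theta\le|z|_\theta$ and $\alpha\le1$. By (11), $Q(z)\le C(\|u\|_S^2+|z|_\theta^2)$. Now (12) completes the proof of (13).

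The number of variables is $|\mathcal T|(2J+1)(2N)^{d-1}$. The map $R$ is evaluated by Horner's rule and $\Phi$ by (8). These maps and their transposes cost $O(m)$ operations. $\square$

**Proof of Lemma 3.** By linearity, we may treat $\Phi(0,s)$ and $\Phi(u,0)$ separately.

Let $u=0$. Since $T_k$ is orthogonal, $|P_kg|^2+|D_kg|^2=|g|^2$. By convexity,

$$
|g_{k+1}|^2\le\frac{|P_kg_k|^2}{\theta}+\frac{|s_k|^2}{1-\theta},
$$

and therefore

$$
\theta|g_{k+1}|^2+|D_kg_k|^2\le|g_k|^2+\frac\theta{1-\theta}|s_k|^2 .
$$

Multiply by $\theta^k$, sum over $k<J$ and average over the chains. The sum telescopes and $g_0=0$, so

$$
|\Phi(0,s)|_\theta^2\le\frac{\theta}{1-\theta}|s|_\theta^2=\frac{J-1}{J+1}|s|_\theta^2\le(1-\varepsilon)^2|s|_\theta^2 .
$$

Now let $s=0$, so that $g_k=\Pi_kEu$. The symbol of $\Pi_k$ has modulus at most one. That of $D_k$ has modulus $|\sin(\xi\cdot t_k/2)|\le\min(1,2^k|\xi|)$. By (6),

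$$
|\Phi(u,0)|_\theta^2\le\sum_\xi\Big(\sum_{k<J}\min(2^{-k},2^k|\xi|^2)+2^{-J}\Big)|\widehat{Eu}(\xi)|^2 .
$$

The bracket is at most $C(|\xi|+1/N)$. We conclude by (4) and Lemma 1. $\square$

**Proof of Lemma 4.** Put $b_k=(p_k+T_k^Tq_k)/2$ for $k<J$, and $b_J=w$. Then $Rz=g|_X$, where $g=\operatorname{avg}\sum_{k\le J}\Pi_k^Tb_k$. By (6), $\operatorname{avg}\sum_k2^{-k}|b_k|^2\le4|z|_\theta^2$.

The squared modulus of the symbol of $\Pi_k$ is $2^{-k}\prod_{i<k}(1+\cos\xi\cdot t_i)$. By the Cauchy–Schwarz inequality,

$$
|\hat g(\xi)|^2\le G(\xi)\,\operatorname{avg}\sum_k2^{-k}|\hat b_k(\xi)|^2,
$$

where

$$
G=\operatorname{avg}G_t,\qquad G_t(\xi)=\sum_{k=0}^J\prod_{i<k}(1+\cos\xi\cdot t_i).
$$

In view of (4) and Lemma 1, it suffices to prove

$$
\sigma(\xi)G(\xi)\le CJ^{d-2}\quad\text{for all frequencies }\xi. \tag{16}
$$

For every chain, $0\le G_t\le2^{J+1}\le4N$.

Let $d=2$, $t_i=2^i$ and $\xi\ne0$. The $k$th term of $G$ equals

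$$
\frac{\sin^2(2^k\xi/2)}{2^k\sin^2(\xi/2)}\le\min\Big(2^k,\frac{\pi^2}{2^k\xi^2}\Big).
$$

Thus $G(\xi)\le C\min(N,1/|\xi|)$, which is (16).

Let $d=3$ and $\xi\neq0$. Summing a geometric series in the larger component of $\xi$ gives

$$
|\mathbb E\cos\xi\cdot t_i|\le\frac{\pi}{2^i|\xi|_\infty}.
$$

Let $i_0\ge0$ be the least integer with $2^{i_0}|\xi|_\infty\ge\pi$. By independence, for every $k$,

$$
\mathbb E\prod_{i<k}(1+\cos\xi\cdot t_i)\le2^{i_0}\prod_{i\ge i_0}(1+2^{i_0-i})\le\frac C{|\xi|}.
$$

Together with $G_t\le4N$, this shows that $\bar G(\xi)=\mathbb EG_t(\xi)\le CJ/\sigma(\xi)$ for all $\xi$, including $\xi=0$.

Since there are $2^{J+1}$ chains, $G(\xi)$ is a sum of independent variables $2^{-J-1}G_t(\xi)\in[0,1]$. From $2^x\le1+x$ on $[0,1]$ we get

$$
\mathbb E\,2^{G(\xi)}\le\exp\bar G(\xi)\le4^{\bar G(\xi)} .
$$

By Markov's inequality, $G(\xi)>2\bar G(\xi)+\log_2(8N^2)$ has probability at most $1/(8N^2)$. There are $4N^2$ frequencies, so with probability at least $1/2$ this happens for none of them. As $\sigma\le3$, (16) follows. $\square$

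Condition (16) can be checked directly, and a successful family depends only on $N$.

## 6. Lower bounds for arbitrary formulations

We now consider any formulation of $\mathrm{QP}(M)$ and write $\kappa=\kappa(A)$. After multiplying $z$ by a positive constant, we may assume

$$
|z|^2\le z^TAz\le\kappa|z|^2 .
$$

Let $e_x$ denote the unit vectors of $\mathbb R^X$, $\mathbf 1_U$ the indicator of a set $U$, and $\mathbf 1=\mathbf 1_X$.

**Lemma 5.** *The following statements hold.*

(i) *The entries of $R$ are non-negative, and the columns belonging to unconstrained variables vanish.*

(ii) *If $f\ge0$, then $|R^Tf|^2\le\kappa\,\|f\|_{M^{-1}}^2$.*

(iii) *There is a map $\zeta:\{u\ge0\}\to Z$ with $\zeta(0)=0$, $R\zeta(u)=u$ and $|\zeta(u)-\zeta(u')|\le\|u-u'\|_M$.*

**Proof.** Both feasible sets are cones, so $z(f)^TAz(f)=f^TRz(f)=f^Tu(f)$. The minimum in (5) is therefore $-\frac12f^Tu(f)$, and

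$$
\tfrac12z^TAz-f^TRz\ge-\tfrac12f^Tu(f)\quad\text{for all }z\in Z\text{ and all }f. \tag{17}
$$

For $f=-\tau e_x$ with $\tau>0$ we have $u(f)=0$. Letting $\tau\to\infty$ in (17) shows that $Rz\ge0$ on $Z$. This proves (i).

If $u\ge0$, then $u(Mu)=u$. Taking $f=MRz$ in (17) gives $\|Rz\|_M^2\le z^TAz\le\kappa|z|^2$ on $Z$. If $f\ge0$, then $z=R^Tf\in Z$, and

$$
|z|^2=f^TRz\le\|f\|_{M^{-1}}\,\kappa^{1/2}|z| .
$$

This proves (ii).

Put $\zeta(u)=z(Mu)$. Adding the variational inequalities for $z=\zeta(u)$ and $z'=\zeta(u')$, we obtain

$$
(z-z')^TA(z-z')\le(u-u')^TMR(z-z')=\|u-u'\|_M^2,
$$

which proves (iii). $\square$

**Theorem 2.** *Every formulation of the multiplier problem $\mathrm{QP}(S^{-1})$ has $\kappa\ge c/h$. The problem itself has condition number at most $C/h$.*

**Proof.** Let $x'$ be a neighbour of $x$ in $X$. For all $u$,

$$
|u(x)-u(x')|^2\le|\Lambda u|^2\le3\|u\|^2 .
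$$

By Lemma 1, $\|e_x-e_{x'}\|_{S^{-1}}\le C$. Lemma 5(iii) then gives

$$
1=(R^Te_x)^T\big(\zeta(e_x)-\zeta(e_{x'})\big)\le C|R^Te_x| .
$$

By Lemma 5(i) and (ii),

$$
cN^{d-1}\le\sum_x|R^Te_x|^2\le|R^T\mathbf 1|^2\le\kappa\|\mathbf 1\|_S^2\le C\kappa N^{d-2}.
$$

This proves the first claim. The second holds because the spectrum of $\Lambda$ lies in $[1/N,3]$. $\square$

**Corollary 1.** *For $d=2$ and the grids of Section 3, the FETI–DP operator $F$ of [9, (11)] satisfies $\kappa(F)\ge c/h$. This holds for every positive scaling of the mortar conditions and after any invertible linear change of the gluing multipliers.*

**Proof.** We have $F=\mathcal BK^{-1}\mathcal B^T$, where $K$ is the stiffness matrix assembled at the crosspoints and $\mathcal B$ consists of the contact rows $B_I$ and the gluing rows $B_E$. On $\ker B_E=V_h$ we have $B_I=-DB$ for a positive diagonal matrix $D$. The least energy subject to $\mathcal Bv=r$ is $r^TF^{-1}r$. Comparison with (3) gives $(F^{-1})_{II}=D^{-1}SD^{-1}$.

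Eliminating the unconstrained multipliers $\lambda_E$ thus leaves the Hessian $DS^{-1}D$. Hence $A=F$ and $R\lambda=D\lambda_I$ define a formulation of $\mathrm{QP}(S^{-1})$. This remains true after a change of the variables $\lambda_E$, and Theorem 2 applies. $\square$

The estimate $\kappa(F)\le C(H/h)^2$ therefore fails when $H^2/h\to0$, in particular for fixed $H/h$. Its proof uses $cH^{-2}\|v\|_{L^2}^2\le a(v,v)$, the first inequality of [9, (12)]. This is false for $v=(x_1,0)$ and small $H$. The experiments in [9] have at most eleven nonmortar sides and do not reach this regime.

For the gap problem we need four elementary estimates, proved at the end of the section. Put $\beta=J$ for $d=2$ and $\beta=1$ for $d=3$. Distances and diameters in $X$ refer to the maximum norm, and a cube of side $L$ has $L^{d-1}$ points.

**Lemma 6.** *Let $1\le L\le N$ be an integer and $x\in X$.*

(a) *$\|e_x\|_{S^{-1}}^2\le C\beta$.*

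(b) *If $U\subset X$ lies in a cube of side $L$, then $\|\mathbf 1_U\|_{S^{-1}}^2\le CJL^d$.*

(c) *For every cube $U\subset X$ of side $L$ there is $\varphi\ge0$ that equals $1$ within distance $L$ of $U$, has support of diameter less than $5L$, and satisfies $\|\varphi\|_S^2\le CL^{d-2}$.*

(d) *If $L\ge\sqrt N$, there is $\chi$ supported within distance $L$ of $x$ with $0\le\chi\le1$, $\chi(x)=1$ and $\|\chi\|_S^2\le C/\beta$.*

**Theorem 3.** *Every formulation of the gap problem $\mathrm{QP}(S)$, whatever its size, satisfies*

$$
\kappa\ge c\,\frac{\log(1/h)}{\log\log(1/h)} .
$$

**Proof.** We show that many separate length scales must each contribute to the row norms of $R$. Let $r_j$ be the nonzero columns of $R$, and let $d_j$ be the diameter of the support of $r_j$. Let $b=\lceil C_2\kappa J\rceil$, with a constant $C_2\ge5$ fixed below. Consider a power $L=b^i$ with $\sqrt N\le L\le N$, and put

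$$
L'=L/b,\qquad \tau_L(x)=\sum_{j:\ L'\le d_j<5L}r_j(x)^2 .
$$

Take a cube $U\subset X$ of side $L$, the function $\varphi$ of Lemma 6(c), and $z=\zeta(\varphi)$. Then $|z|^2\le CL^{d-2}$, and $\varphi=\sum_jz_jr_j$ is a sum of non-negative terms. Every column that occurs in this sum is supported in $\operatorname{supp}\varphi$, so it has $d_j<5L$. Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ collects the terms with $d_j<L'$.

*Step 1: small columns carry little mass.* There are at most $Cb^{d-1}$ cubes $U'$ of side $2L'$ such that every subset of $\operatorname{supp}\varphi$ of diameter less than $L'$ lies in one of them. Summing over the columns that occur in $\varphi'$ and using Lemmas 5(ii) and 6(b), we get

$$
\sum_j(\mathbf 1^Tr_j)^2\le\sum_{U'}|R^T\mathbf 1_{U'\cap X}|^2\le C\kappa J\,b^{d-1}(L')^d=\frac{C\kappa JL^d}{b}.
$$

By the Cauchy–Schwarz inequality, $\mathbf 1^T\varphi'\le C(\kappa J/b)^{1/2}L^{d-1}$. We choose $C_2$ so that this is at most $\frac12L^{d-1}$. The mean of $\varphi''$ over $U$ is then at least $1/2$.

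*Step 2: the coefficients that act at one node are small.* Let $x\in U$ and take $\chi$ from Lemma 6(d). The function $\varphi-\chi$ is non-negative and vanishes at $x$. Hence $z'=\zeta(\varphi-\chi)$ has $z'_j=0$ whenever $r_j(x)>0$. By Lemma 5(iii),

$$
\sum_{j:\ r_j(x)>0}z_j^2\le|z-z'|^2\le C/\beta .
$$

It follows that $\varphi''(x)^2\le C\tau_L(x)/\beta$. By Step 1 and Jensen's inequality, the mean of $\tau_L$ over $U$ is at least $c\beta$. Disjoint cubes of side $L$ cover at least a quarter of $X$, so the mean of $\tau_L$ over $X$ is also at least $c\beta$.

*Step 3: summation over scales.* There are at least $\log N/(2\log b)-1$ admissible values of $L$. Since $b\ge5$, each column contributes to $\tau_L$ for at most two of them. By Lemmas 5(ii) and 6(a),

$$
\sum_L\tau_L(x)\le2|R^Te_x|^2\le C\kappa\beta .
$$

Averaging over $x$ and using $\kappa\ge1$, we obtain $\log N\le C\kappa\log b$. If $\kappa\le J$, then $\log b\le C\log J$ and the theorem follows. If $\kappa>J$, it holds trivially. $\square$

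**Proof of Lemma 6.** Extend $f\in\mathbb R^X$ by zero to $\mathbb T$. Since $f^Tu=f^TEu$, (4) and Lemma 1 give

$$
\|f\|_{S^{-1}}^2\le C\sum_\xi\frac{|\hat f(\xi)|^2}{\sigma(\xi)} .
$$

Part (a) follows from $|\mathbb T|^{-1}\sum_\xi1/\sigma(\xi)\le C\beta$.

For (b), we use

$$
|\hat f|^2\le\frac{L^{2d-2}}{|\mathbb T|},\qquad \frac1{|\mathbb T|}\sum_{|\xi|\le1/L}\frac1{\sigma(\xi)}\le CJL^{2-d}.
$$

The frequencies $|\xi|>1/L$ contribute at most $CL|f|^2\le CL^d$.

For (c), take $\varphi(y)=\min\{1,(2-\operatorname{dist}(y,U)/L)_+\}$. Then $|\varphi|^2\le CL^{d-1}$ and $|\Lambda\varphi|^2\le CL^{d-3}$, and we use $\|\varphi\|^2\le|\varphi|\,|\Lambda\varphi|$.

For (d) with $d=3$, take $\chi=e_x$. For $d=2$, let $\chi$ be the mean of the hat functions $\eta_i(y)=(1-2^{-i}|y-x|)_+$ with $1\le2^i\le L$. There are at least $cJ$ of them. For $i\le j$,

$$
|\eta_i^T\Lambda\eta_j|\le|\eta_i|\,|\Lambda\eta_j|\le C2^{(i-j)/2}.
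$$

Summing over $i$ and $j$ gives $\|\chi\|^2\le C/J$. $\square$

## 7. Solution of the bound constrained problem and scalability

Let $\Psi(z)=\frac12z^TAz-f^TRz$ be the objective from Theorem 1, and let $\Psi^*$ be its minimum over $z\ge0$. Let $a_0\le a_1$ be the spectral bounds in (13). We use two published results, both for a feasible starting point $z^0$.

MPRGP with proportioning parameter $1$ and expansion steplength $1/a_1$ generates feasible iterates with [2]

$$
\Psi(z^k)-\Psi^*\le\Big(1-\frac{a_0}{4a_1}\Big)^k\big(\Psi(z^0)-\Psi^*\big).
$$

Accelerated gradient projection for strongly convex functions satisfies the same estimate with the factor $2(1-\sqrt{a_0/a_1})^k$ [23, Theorem 10.42].

**Theorem 4.** *Apply either algorithm to the formulation of Theorem 1 with $z^0=0$. For every load $f$ and every $\delta\in(0,1)$, the gaps $u^k=Rz^k$ are non-negative, and*

$$
\|u^k-u(f)\|_S\le\delta\,\|u(f)\|_S
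$$

*once $k\ge C\log^d(1/h)\log(2/\delta)$ for MPRGP, or $k\ge C\log^{d/2}(1/h)\log(2/\delta)$ for accelerated gradient projection.*

**Proof.** Let $\Theta(u)=\frac12\|u\|_S^2-f^Tu$. By Lemma 2, $u^k\ge0$, $\Theta(u^k)\le\Psi(z^k)$ and $\Psi^*=\Theta(u(f))=-\frac12\|u(f)\|_S^2$. Optimality of $u(f)$ gives

$$
\tfrac12\|u^k-u(f)\|_S^2\le\Theta(u^k)-\Theta(u(f))\le\Psi(z^k)-\Psi^* .
$$

Since $\Psi(0)-\Psi^*=\frac12\|u(f)\|_S^2$, the quoted rates and (13) prove the claim. $\square$

By (3), a product with $S$ requires the solution of a linear problem with a prescribed gap. This inner solve can be replaced by a stable extension and a preconditioner for the linear problem on $\ker B$.

Write $\tilde a=N^{d-2}a$. Let $W:\mathbb R^X\to V_h$ be a linear right inverse of $B$, and let $Y$ be a linear bijection from a Euclidean space onto $\ker B$. Suppose that

$$
\tilde a(Wu,Wu)\le C_W\|u\|_S^2,\qquad |\omega|^2\le\tilde a(Y\omega,Y\omega)\le\kappa_0|\omega|^2 . \tag{18}
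$$

**Theorem 5.** *Assume (18), and let $Q$ and $R$ be as in Theorem 1. Put*

$$
v=WRz+J^{-1}Y\omega,\qquad \tilde Q(z,\omega)=Q(z)+\tilde a(v,v)-\|Rz\|_S^2 .
$$

*Minimizing $\frac12\tilde Q(z,\omega)-N^{d-2}\ell(v)$ over $z\ge0$ and unconstrained $\omega$ yields the solution $v$ of (2). In the scaled variables, the Hessian has condition number at most $C(\log^d(1/h)+\kappa_0)$, where $C$ also depends on $C_W$.*

**Proof.** We have $Bv=Rz$. By Lemma 2, $v$ is feasible and $\tilde Q\ge\tilde a(v,v)$ whenever $z\ge0$. By the same lemma, every feasible $v$ is attained with equality. This proves the first claim.

By (3), $\tilde a(v,v)\ge\|Rz\|_S^2$. With (15), this gives

$$
\tilde Q\ge\tfrac14\tilde a(v,v)+cJ^{-2}|z|_\theta^2 .
$$

By (18), $J^{-2}|\omega|^2\le(2+2C_W)\,\tilde a(v,v)$. For the upper bound we use (12), (13) and (18). Altogether,

$$
cJ^{-2}\big(|z|_\theta^2+|\omega|^2\big)\le\tilde Q(z,\omega)\le CJ^{d-2}|z|_\theta^2+2\kappa_0J^{-2}|\omega|^2 . \qquad\square
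$$

These estimates hold uniformly in $H$, in the load and in the contact set. We have not optimized the constants or tested the formulation numerically.
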